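# Dimension-Free Universal Inference with Composite Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2020, arXiv:2009.00848) showed that a composite likelihood ratio has expectation at most one once its weights are scaled to sum to one. For Besag's pseudo-likelihood on $d$ sites, this means taking a $d$th root. We prove that a root independent of $d$ suffices for all random fields whose interactions have bounded order and whose discrete Hessians have bounded spectral norm. The state spaces, single-site potentials and interaction graph are arbitrary. No mixing condition is imposed, so critical models and low-temperature spin glasses are included. The result holds for conditional composite likelihoods with blocks of bounded size, and it fails for marginal ones. It yields finite-sample valid confidence sets and tests that are informative from a single observation of the field, together with their sequential versions.

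## 1 Introduction

Let $X=(X_1,\dots,X_d)$ take values in a product $\mathbb X=\prod_i\mathbb X_i$ of $\sigma$-finite measure spaces $(\mathbb X_i,\nu_i)$. Suppose that its probability density function (PDF) is
$$p(x;\theta)=\exp\{H_\theta(x)\}/Z(\theta),\qquad\theta\in\Theta,$$
where $H_\theta(x)$ is real-valued and jointly measurable. Write $[d]=\{1,\dots,d\}$, and write $x_B$ and $x_{-B}$ for the coordinates inside and outside $B\subseteq[d]$. Since $Z(\theta)$ is usually intractable, the likelihood is often replaced by a conditional composite likelihood (CL)
$$L_\beta(\theta;X)=\prod_{\emptyset\ne B\subseteq[d]}p(X_B\mid X_{-B};\theta)^{\beta_B},$$
with weights $\beta_B\ge0$, not all zero (Varin et al., 2011). Unit weights on the singletons give the pseudo-likelihood (PL) of Besag (1975).

The universal confidence sets and tests of Wasserman et al. (2020) can be built from $L_\beta$ whenever we have a $\gamma>0$ such that
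$$\mathrm E_{\theta^*}\left[\left\{\frac{L_\beta(\theta;X)}{L_\beta(\theta^*;X)}\right\}^{1/\gamma}\right]\le1\tag{1}$$
for all $\theta,\theta^*\in\Theta$. Nguyen (2020) used Hölder's inequality to prove (1) with $\gamma=\sum_B\beta_B$, for a class of CLs that also allows marginal factors.

For the PL this gives $\gamma=d$. The statistic is then a geometric mean over the sites, so evidence does not accumulate as the field grows. Yet large fields are the reason for using the PL. If the interaction graph has chromatic number $\chi$, the coding sets of Besag (1974), combined by Hölder's inequality as in Janson (2004), allow $\gamma=\chi$. On a complete graph this is again $d$.

Work on point estimation suggests that much more information is available. Chatterjee (2007) proved consistency of the PL estimator of an inverse temperature under a spectral norm bound, and Chatterjee (2005) gave nonasymptotic intervals on graphs of small degree. Dagan et al. (2021) estimated Ising interaction matrices from one observation, assuming bounded absolute row sums. Daskalakis et al. (2025) treated bounded spectral norm, using replicates and a modified log-Sobolev inequality. These results do not provide (1). In another direction, Dombowsky et al. (2026) obtained valid statistics for unnormalized models by Markov chain simulation, with power that depends on the mixing of the chain.

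In this note, we prove that (1) holds with a $\gamma$ that does not depend on $d$, under two structural bounds that do not imply weak dependence. Thus a fixed power of the PL can take the place of the likelihood in universal inference. The main tool is a Bernstein–Markov inequality for Gibbs measures that holds at every temperature.

Section 2 states the results, and Section 3 proves them. Auxiliary facts are collected in the Appendix.

## 2 Main results

A function on $\mathbb X$ has *order* at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. For $x,y\in\mathbb X$ and $S\subseteq[d]$, let $x^{S,y}$ be $x$ with $x_S$ replaced by $y_S$. Write $x^{i,y}$ when $S=\{i\}$, and put
$$D_i^yf(x)=f(x^{i,y})-f(x).$$
Let $\nabla^2_{y,z}f(x)$ be the $d\times d$ matrix with zero diagonal and off-diagonal entries $D_i^yD_j^zf(x)$. With $\|\cdot\|$ denoting the spectral norm, the *curvature* of $f$ is
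$$\kappa(f)=\sup_{x,y,z\in\mathbb X}\|\nabla^2_{y,z}f(x)\|.$$
On $\{\pm1\}^d$ this is, up to a factor of 4, the smoothness parameter of Anari et al. (2024), who obtain rapid mixing when it is small. Here it can be any finite number.

Let $\mathcal M(k,K)$ be the class of positive PDFs whose logarithms have order at most $k$ and curvature at most $K$. Single-site terms do not affect the curvature, so they are unrestricted. The class is closed under conditioning on coordinates and under stacking independent replicates.

For example, let each $\sigma_i$ map $\mathbb X_i$ into the unit ball of a Hilbert space, let $J$ be symmetric with zero diagonal, and let
$$H(x)=\sum_{i<j}J_{ij}\langle\sigma_i(x_i),\sigma_j(x_j)\rangle+\sum_ih_i(x_i).\tag{2}$$
Then $\kappa(H)\le4\|J\|$. This covers Ising, Potts and continuous vector-spin models, including the Sherrington–Kirkpatrick model at any fixed temperature. Gaussian mean-field spin glasses of any fixed order and temperature also have bounded curvature with high probability. Indeed, each bilinear form of their Hessians in unit vectors is a centered Gaussian with variance $O(1/d)$, and a union bound over $e^{O(d)}$ such forms suffices.

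Our main result replaces the total weight $\sum_B\beta_B$ by a constant multiple of the largest weight carried by one site,
$$\bar\beta=\max_{i\in[d]}\sum_{B\ni i}\beta_B.$$
For the PL, $\bar\beta=1$.

**Proposition 1.** *For all $k,b\in\mathbb N$ and $K\ge0$, there is a finite constant $\gamma_0(k,K,b)$ with the following property. If $p(\cdot;\theta)$ and $p(\cdot;\theta^*)$ belong to $\mathcal M(k,K)$, and $\beta_B=0$ whenever $|B|>b$, then (1) holds for every*
$$\gamma\ge\gamma_0(k,K,b)\,\bar\beta.$$
*The constant depends neither on $d$ nor on the spaces $(\mathbb X_i,\nu_i)$.*

Every step of the proof is effective, but the resulting constant is large, and we do not evaluate it. The curvature bound excludes unbounded interactions, such as those of Gaussian fields.

For the models (2), the dependence on the interaction strength is polynomial. Let $\gamma^*(\lambda)$ be the least $\gamma$ for which the PL satisfies (1) for all $d$ and all pairs of such models with $\|J\|\le\lambda$.

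**Proposition 2.** *There is an absolute constant $C_0$ such that, for all $\lambda\ge0$,*
$$1+\lambda\le\gamma^*(\lambda)\le C_0(1+\lambda^2).$$

We leave the exact order of $\gamma^*(\lambda)$ open. The lower bound shows that $\gamma_0$ must depend on $K$. It must also depend on $k$, and Proposition 1 has no counterpart for marginal CLs.

**Proposition 3.** *(a) For every $K>0$, any constant admissible in Proposition 1 satisfies $\gamma_0(k,K,1)\ge k$.*

*(b) If (1) holds throughout $\mathcal M(2,8)$ on $\{\pm1\}^d$ with $\prod_ip(X_i;\theta)$ in place of $L_\beta(\theta;X)$, then $\gamma\ge(1-\log2)\,d$.*

We turn to inference. For the rest of this section, assume that the model lies in $\mathcal M(k,K)$ and that $\beta$ and $\gamma$ are as in Proposition 1. Let $T\subseteq[d]$ contain every block of positive weight, and let $\Pi$ be a probability measure on $\Theta$ that may depend measurably on $X_{-T}$. For $\alpha\in(0,1)$, define
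$$U(\theta)=\int\left\{\frac{L_\beta(\theta';X)}{L_\beta(\theta;X)}\right\}^{1/\gamma}\Pi(\mathrm d\theta'),\qquad C^\alpha=\{\theta\in\Theta:U(\theta)\le1/\alpha\}.$$
If $X$ stacks independent replicates, $T$ is half of them, and $\Pi$ is a point mass at any estimator computed from the other half, then $U$ is the split statistic of Nguyen (2020) with the new exponent. If $T=[d]$ and $\Pi$ is fixed, then neither replication nor splitting is needed.

**Proposition 4.** *For every $\theta^*\in\Theta$,*
$$\Pr\nolimits_{\theta^*}(\theta^*\in C^\alpha)\ge1-\alpha.$$
*The test that rejects $\mathrm H_0:\theta^*\in\Theta_0$ when $\inf_{\theta\in\Theta_0}U(\theta)>1/\alpha$ has level $\alpha$.*

We measure the size of $C^\alpha$ by the conditional Bhattacharyya divergence
$$\mathsf B(\theta)=-\sum_B\beta_B\log\int\sqrt{p(y_B\mid X_{-B};\theta)\,p(y_B\mid X_{-B};\theta^*)}\;\nu_B(\mathrm dy_B),$$
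where $\nu_B=\bigotimes_{i\in B}\nu_i$. Call $\Theta'\subseteq\Theta$ a *net* if each $\theta\in\Theta$ has some $\theta'\in\Theta'$ with
$$\sum_B\beta_B\sup_x\left|\log\frac{p(x_B\mid x_{-B};\theta)}{p(x_B\mid x_{-B};\theta')}\right|\le\gamma.$$

**Proposition 5.** *Let $\Pi$ be uniform on a fixed net with $N$ points, and let $\delta\in(0,1)$. With probability at least $1-\delta$ under $\theta^*$,*
$$\sup_{\theta\in C^\alpha}\mathsf B(\theta)\le\frac{3\gamma}2\log\frac{eN}{\alpha\delta}.$$

For the PL, the error per site is therefore of order $d^{-1}\log\{eN/(\alpha\delta)\}$. This is the usual likelihood bound for $d$ independent observations, obtained here from one realization of a possibly strongly dependent field.

### 2.1 Always-valid inference

Suppose now that independent copies $X^{(1)},X^{(2)},\dots$ of $X$ arrive one at a time. Let $\tilde\theta_{t-1}\in\Theta$ be any estimator based on the first $t-1$ copies, and put
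$$R_n(\theta)=\prod_{t=1}^n\left\{\frac{L_\beta(\tilde\theta_{t-1};X^{(t)})}{L_\beta(\theta;X^{(t)})}\right\}^{1/\gamma}.$$
Let $\mathrm{KL}(\theta^*,\theta)$ be the Kullback–Leibler divergence, and let
$$\mathrm{KL}_\beta(\theta^*,\theta)=\mathrm E_{\theta^*}\log\{L_\beta(\theta^*;X)/L_\beta(\theta;X)\}.$$

**Proposition 6.** *For all $\theta^*,\theta\in\Theta$,*
$$\Pr\nolimits_{\theta^*}\{\forall n\in\mathbb N:R_n(\theta^*)\le1/\alpha\}\ge1-\alpha\quad\text{and}\quad\mathrm{KL}_\beta(\theta^*,\theta)\le\gamma\,\mathrm{KL}(\theta^*,\theta).$$

The best possible expected increment of $\log R_n(\theta)$ is $\mathrm{KL}_\beta/\gamma$, attained when $\tilde\theta_{t-1}=\theta^*$. For the PL with exponent $1/d$, Proposition 6 shows that this is at most $(\gamma_0/d)\mathrm{KL}$. That exponent thus loses a factor of order $d$ against the likelihood for every pair in $\mathcal M(k,K)$.

With exponent $1/\gamma_0$, the increment is at least $\mathrm{KL}/(A\gamma_0)$ whenever $p(\cdot;\theta)$ satisfies approximate tensorization of entropy with constant $A$, which states that $\mathrm{KL}\le A\,\mathrm{KL}_\beta$. Anari et al. (2024, Thm. 6) give a dimension-free $A$ for high-temperature spin glasses. In that setting the loss is a constant factor.

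## 3 Proofs

Proposition 1 rests on Lemma 3 below, in which we differentiate a log moment generating function. The derivative is an expectation under a tilted law. Each site contributes a negative drift, plus an error caused by the factors at the other sites. Lemma 2 shows that the tilted law still has bounded curvature, and Lemma 1 then bounds the error by the drift.

Until Section 3.1, all the sets $\mathbb X_i$ are finite. Constants $C$, and those implicit in $O(\cdot)$, depend only on $k$, $K$ and, where it appears, $M$. A matrix is *bounded* if its spectral norm is at most $C$. The rules for such matrices in Lemma 4 are used throughout. Matrices specified only for $i\ne j$ have zero diagonal. We write
$$\operatorname{lip}(f)=\sup_{x,z}\Big\{\sum_j\big(D_j^zf(x)\big)^2\Big\}^{1/2}.$$

For a positive probability mass function (PMF) $\mu$, let $\mu_j(\cdot\mid x)$ be the conditional PMF of coordinate $j$ given $x_{-j}$. Let $\mu_j[f]=\sum_{z_j}\mu_j(z_j\mid x)f(z_j)$. If $m_{ij}(z_j)=D_i^yD_j^z\log\mu(x)$, then
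$$D_i^y\log\mu_j(z_j\mid x)=m_{ij}(z_j)-\log\mu_j[e^{m_{ij}}],\qquad i\ne j.\tag{3}$$
Suppose that $\kappa(\log\mu)\le C$. The matrix $(\mu_j[e^{m_{ij}}]-1)$ is then an average over $z$ of bounded matrices. Hence the matrix (3) is bounded for all $x,y,z$. Its columns give
$$\operatorname{lip}\{\log\mu_j(z_j\mid\cdot)\}\le C.\tag{4}$$

We associate with $\mu$ the Gibbs sampler generator and the squared gradient,
$$\mathcal Lu(x)=\sum_j\mu_j[D_j^zu(x)],\qquad\Gamma u(x)=\sum_j\mu_j\big[(D_j^zu(x))^2\big].$$
Inequalities of the following type are known for product measures (Eskenazis & Ivanisvili, 2020; Kosov, 2026). Our proof uses the exchangeable pair of Chatterjee (2007) and a commutation identity in the spirit of Boudou et al. (2006).

**Lemma 1.** *Let $\kappa(\log\mu)\le K$, let $u$ have order at most $k$, and let $\omega>0$ satisfy $\operatorname{lip}(\log\omega)\le M$. Then*
$$\mathrm E_\mu\big[\omega\{(\mathcal Lu)^2+\Gamma u\}\big]\le C\,\mathrm E_\mu[\omega u^2].$$
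*If also $\operatorname{lip}(u)\le M$, then $u^2$ on the right may be replaced by $\min(1,u^2)$.*

*Proof.* We prove the first claim by induction on $k$, simultaneously for all $d$, $K$ and $M$. The case $k=0$ is trivial.

Let $X\sim\mu$ and, given $X$, draw $Y_i\sim\mu_i(\cdot\mid X)$ independently. Abbreviate $D_i^Yf(X)$ to $D_if$. The pair $(X,X^{i,Y})$ is exchangeable, so for every $f$,
$$\mathrm E[\omega f\mathcal Lu]=-\frac12\sum_i\mathrm E\Big[\big\{\omega(X^{i,Y})D_if+f(X)D_i\omega\big\}D_iu\Big].$$
Here $e^{-M}\le\omega(X^{i,Y})/\omega(X)\le e^M$ and $\sum_i(D_i\omega)^2\le C\omega(X)^2$. Put
$$N_0=\mathrm E[\omega u^2],\quad N_1=\mathrm E[\omega\Gamma u],\quad N_2=\mathrm E[\omega(\mathcal Lu)^2],\quad N_3=\mathrm E[\omega\Gamma(\mathcal Lu)].$$
The choices $f=u$ and $f=\mathcal Lu$, with the Cauchy–Schwarz inequality, give
$$N_1\le C\sqrt{N_0}\big(\sqrt{N_1}+\sqrt{N_2}\big),\qquad N_2\le C\sqrt{N_1}\big(\sqrt{N_2}+\sqrt{N_3}\big).\tag{5}$$
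It suffices to prove $N_3\le CN_1$, since (5) then gives $N_2\le CN_1$, and hence $N_1\le CN_0$.

Let $x_i=a$ and $y_i=a'$. The function $v=u(a',\cdot)-u(a,\cdot)$ of $x_{-i}$ has order at most $k-1$. Let $\mathcal L'$ be the generator associated with $\mu(\cdot\mid X_i=a')$. Separating the term $j=i$ in $\mathcal Lu$ gives
$$D_i^y\mathcal Lu(x)=-v(x_{-i})+\mathcal L'v(x_{-i})+e_i,\tag{6}$$
where
$$e_i=\sum_{j\ne i}\mu_j\left[\left\{\frac{\mu_j(z_j\mid x^{i,y})}{\mu_j(z_j\mid x)}-1\right\}D_j^zu(x)\right].$$
By (3), the terms in braces form a bounded matrix for each $z$. Jensen's inequality thus gives $\sum_ie_i^2\le C\,\Gamma u(x)$.

Given $(X_i,Y_i)=(a,a')$, the PMF of $X_{-i}$ is proportional to $\mu(x_{-i}\mid X_i=a')\,\mu_i(a\mid x)$. By (4), the induction hypothesis applies to $\mu(\cdot\mid X_i=a')$ with the weight $\omega(a,\cdot)\mu_i(a\mid\cdot)$. Therefore
$$\mathrm E[\omega(\mathcal L'v)^2\mid X_i,Y_i]\le C\,\mathrm E[\omega v^2\mid X_i,Y_i].$$
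Since $v(X_{-i})=D_iu$, squaring (6), weighting by $\omega$ and summing over $i$ proves $N_3\le CN_1$.

For the second claim, $\Gamma u\le M^2$ implies
$$\Gamma u\le\frac{\Gamma u}{1+u^2}+\frac{M^2u^2}{1+u^2}.$$
Also $\operatorname{lip}\{\log(1+u^2)\}\le M$. The first claim, with weight $\omega/(1+u^2)$, now gives $N_1\le C\,\mathrm E[\omega u^2/(1+u^2)]$. Together with $N_2\le CN_1$, this completes the proof. ∎

Fix PMFs $p\propto e^H$ and $q\propto e^{H'}$ in $\mathcal M(k,K)$. Define
$$\ell_i(x)=\log\frac{q_i(x_i\mid x)}{p_i(x_i\mid x)},\qquad\phi(t)=\log\frac{1+e^t}2,\qquad g_i=\phi(\ell_i),\qquad g=\sum_ig_i.$$
Passing from $\ell_i$ to $g_i$ replaces $q_i$ by $(p_i+q_i)/2$, a device from likelihood theory (van de Geer, 2000). We have $g_i\ge\ell_i/2$ and $g_i\ge-\log2$, and the first four derivatives of $\phi$ are bounded.

**Lemma 2.** *We have $\kappa(g)\le C$.*

*Proof.* Fix $x,y,z$. For a family of functions $(f_l)_{l\in[d]}$, put
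$$a_{il}=D_i^yf_l(x),\qquad b_{jl}=D_j^zf_l(x),\qquad c_l=(c_{ijl})_{i,j}=\nabla^2_{y,z}f_l(x).$$
Call the family *tame* if $a$, $b$ and $\sum_l\epsilon_lc_l$ are bounded, uniformly over $\epsilon\in[-1,1]^d$. Differences and averages of tame families are tame.

*Step 1: composition.* We show that if $(f_l)$ is tame, and the first four derivatives of $\varphi_l:\mathbb R\to\mathbb R$ are bounded by $C$, then $(\varphi_l\circ f_l)$ is tame. Lemma 4(c) handles the first differences. Since $\epsilon_l$ can be absorbed into $\varphi_l$, it remains to bound $\sum_l\nabla^2_{y,z}(\varphi_l\circ f_l)(x)$.

Averaging over random signs $\epsilon_l$ shows that, for each unit vector $\zeta$,
$$\sum_l|c_l\zeta|^2\le C,\qquad\sum_l|c_l^\top\zeta|^2\le C.\tag{7}$$
Fix $i\ne j$ and $l$, and suppress the indices. Put $t=f_l(x)$, $\hat a=\varphi'(t+a)-\varphi'(t)$ and $\hat b=\varphi'(t+b)-\varphi'(t)$. Then
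$$\varphi(t+a+b+c)-\varphi(t+a+b)=\{\varphi'(t)+\hat a+\hat b\}c+O(|abc|+c^2).$$
Next, integrate
$$\varphi''(t+s+s')=\varphi''(t+s)+\varphi''(t+s')-\varphi''(t)+O(|ss'|)$$
over $s$ from $0$ to $a$ and $s'$ from $0$ to $b$. Adding the two results gives
$$D_i^yD_j^z(\varphi_l\circ f_l)(x)=\varphi'(t)c+\{\hat ab+a\hat b-\varphi''(t)ab\}+(\hat a+\hat b)c+O(a^2b^2+c^2).$$

Now sum over $l$. The first term gives a bounded matrix by tameness. The matrices $(\hat a_{il})$ and $(\hat b_{jl})$ are bounded, so the terms in braces give off-diagonal parts of products of bounded matrices. For unit vectors $\xi$ and $\zeta$, (7) yields
$$\Big|\sum_{i,l}\xi_i\hat a_{il}(c_l\zeta)_i\Big|^2\le\sum_{i,l}\xi_i^2\hat a_{il}^2\;\sum_l|c_l\zeta|^2\le C.$$
This bounds the term $\hat ac$, and $\hat bc$ is symmetric. Finally, $\sum_l(a_{il}^2b_{jl}^2+c_{ijl}^2)$ has row and column sums at most $C$, by Lemma 4(a) and by (7) applied to coordinate vectors. The remainder is therefore bounded as well.

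*Step 2: a tame family.* For $w\in\mathbb X$, let
$$f_l^w(x')=H\big((x')^{l,w}\big)-H\big((x')^{l,x}\big).$$
Its matrices $a$ and $b$ are $\nabla^2_{y,w}H(x)$ and $\nabla^2_{z,w}H(x)$. Also $c_{ijl}=D_i^yD_j^zD_l^wH(x)$ for distinct $i,j,l$, and $c_{ijl}=0$ otherwise. To bound $\sum_l\epsilon_lc_l$, we use Markov's polynomial inequality in the manner of Nisan & Szegedy (1994).

Let $\epsilon\in[0,1]^d$ and $\tau\in[0,1]$. Let $S$ contain each $l$ independently with probability $\tau\epsilon_l$. Set the rows and columns of $\nabla^2_{y,z}H(x^{S,w})$ that are indexed by $S$ to zero, and call the expected matrix $P(\tau)$. Then $\|P(\tau)\|\le K$. Since $H$ has order at most $k$, $P$ is a polynomial of degree at most $k$. Moreover,
$$P'(0)_{ij}=\sum_l\epsilon_lc_{ijl}-(\epsilon_i+\epsilon_j)\{\nabla^2_{y,z}H(x)\}_{ij}.$$
Lemma 5 gives $\|\sum_l\epsilon_lc_l\|\le(2k^2+2)K$. Splitting a signed $\epsilon$ into positive and negative parts shows that $(f_l^w)$ is tame, uniformly in $w$.

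*Step 3: conclusion.* We have
$$\log\frac{p_l(x_l\mid x')}{p_l(x_l\mid x)}=-\log\sum_{w_l}p_l(w_l\mid x)\exp\{f_l^w(x')-f_l^w(x)\}.$$
At the points $x'$ that enter the definition of tameness, the exponent lies in $[-C,C]$. We may thus modify $\exp$ and $\log$ outside compact intervals so that Step 1 applies. Composing, averaging over $w$ and composing again shows that $(\log p_l(x_l\mid\cdot))_l$ is tame.

The same holds for $q$. Subtracting and composing with $\phi$ shows that the functions $x'\mapsto g_l((x')^{l,x})$ form a tame family. Hence the matrix with entries $\sum_{l\notin\{i,j\}}D_i^yD_j^zg_l(x)$ is bounded.

The term $l=j$ equals $D_i^yg_j(x^{j,z})-D_i^yg_j(x)$. The matrix $(D_i^y\ell_j(x^{j,z}))_{i\ne j}$ is bounded by (3), so $(D_i^yg_j(x^{j,z}))_{i\ne j}$ is bounded by Lemma 4(c). This includes the case $z=x$, and so handles $l=j$. The term $l=i$ is symmetric. ∎

**Lemma 3.** *There is an $\eta_0=\eta_0(k,K)>0$ such that*
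$$\mathrm E_p\exp\Big(\frac{\eta_0}2\sum_i\ell_i\Big)\le\mathrm E_p\exp(\eta_0g)\le1.$$

*Proof.* The first inequality holds since $g_i\ge\ell_i/2$. For $\eta\in[0,1/8]$, let $r\propto pe^{\eta g}$. Since
$$\frac{\mathrm d}{\mathrm d\eta}\log\mathrm E_pe^{\eta g}=\mathrm E_rg,$$
it suffices to prove that $\mathrm E_rg\le0$ for all $\eta\le\eta_0$. By Lemma 2, $\kappa(\log r)\le C$. No constant below depends on $\eta$.

Let $X\sim r$ and, given $X$, draw $Y_i\sim p_i(\cdot\mid X)$ independently. Define
$$\Delta_i=D_i^Yg_i(X),\qquad W_i=\sum_{j\ne i}D_i^Yg_j(X),$$
and
$$\mathsf A=-\sum_i\mathrm Eg_i(X^{i,Y}),\qquad\mathsf G=\sum_i\mathrm E\big[g_i(X)^2+g_i(X^{i,Y})^2\big],\qquad\mathsf W=\sum_i\mathrm EW_i^2.$$

*Step 1: estimates at one site.* Given $X_{-i}$, the pair $(X_i,Y_i)$ has PMF $\pi(a,a')=r_i(a\mid X)p_i(a'\mid X)$, and
$$\pi(a',a)=\pi(a,a')\,e^{\eta(\Delta_i+W_i)},\tag{8}$$
with $\Delta_i$ and $W_i$ evaluated at $(a,a')$. Both change sign when $a$ and $a'$ are exchanged. Symmetrizing therefore gives
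$$-\mathrm E\Delta_i=\mathrm E\big[\Delta_i\tanh\{\eta(\Delta_i+W_i)/2\}\big]\le\eta\,\mathrm E[\Delta_i^2+W_i^2].$$
Summing over $i$,
$$\mathrm E_rg\le-\mathsf A+\eta(2\mathsf G+\mathsf W).\tag{9}$$

We have $p_i[e^{g_i}]=1$, and $t^2e^{|t|/2}\le C(e^t-1-t)$ for $t\ge-\log2$. Thus
$$\sum_i\mathrm E\,p_i\big[g_i^2e^{|g_i|/2}\big]\le C\mathsf A.\tag{10}$$
In particular, $\mathsf A\ge0$.

To bound $\mathrm Eg_i(X)^2$, regard $g_i$ as a function of coordinate $i$ and divide the pairs $(a,a')$ into two classes. In the first, $|g_i(a)|\le\max\{|g_i(a')|,4\eta|W_i|\}$, so that $g_i(a)^2\le g_i(a')^2+16\eta^2W_i^2$. In the second, $\eta|\Delta_i+W_i|\le|g_i(a)|/2$, so (8) gives
$$\pi(a,a')g_i(a)^2\le r_i(a'\mid X)\,p_i(a\mid X)\,g_i(a)^2e^{|g_i(a)|/2}.$$
Summing over both classes and using (10), we obtain
$$\mathsf G\le C\mathsf A+16\eta^2\mathsf W.\tag{11}$$

Let $t_i=\|p_i-r_i\|_1+\|q_i-r_i\|_1$, where the conditional PMFs are taken given $X_{-i}$. By (8),
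$$\|p_i-r_i\|_1\le\sum_{a,a'}|\pi(a,a')-\pi(a',a)|\le\eta\,\mathrm E\big[|\Delta_i+W_i|\bigm|X_{-i}\big].$$
Also $\|q_i-p_i\|_1=4p_i[(1-e^{g_i})_+]\le4p_i[|g_i|]$. Consequently,
$$\sum_i\mathrm Et_i^2\le C(\mathsf G+\eta^2\mathsf W).\tag{12}$$

*Step 2: the effect of the other sites.* Fix $X=x$ and $Y=y$, and let $F=H'-H$. For $i\ne j$, define the following functions of $z_j$:
$$m_{ij}=D_i^yD_j^zH(x),\qquad m'_{ij}=D_i^yD_j^zH'(x),\qquad f_{ij}=m'_{ij}-m_{ij}.$$
By (3), the matrix
$$s_{ij}=D_i^y\ell_j(x)=\log p_j[e^{m_{ij}}]-\log q_j[e^{m'_{ij}}]$$
is bounded. Taylor's theorem gives
$$W_i=\frac12\sum_js_{ij}+\sum_j\{\phi'(\ell_j)-\tfrac12\}s_{ij}+O\Big(\sum_js_{ij}^2\Big).$$
Here $|\phi'(\ell_j)-\frac12|=\frac12|1-e^{-g_j}|\le|g_j|$ and $\sum_js_{ij}^2\le C$. Hence
$$\sum_iW_i^2\le C\sum_jg_j(x)^2+CQ(s),\qquad Q(s)=\sum_i\Big(\sum_js_{ij}\Big)^2+\sum_{i,j}s_{ij}^2.\tag{13}$$

We compare $s$ with
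$$s^0_{ij}=\log r_j[e^{m_{ij}}]-\log r_j[e^{m'_{ij}}].$$
Draw each $z_j$ with probability proportional to $|p_j-r_j|$, or arbitrarily if $p_j=r_j$. Then
$$p_j[e^{m_{ij}}]-r_j[e^{m_{ij}}]=\|p_j-r_j\|_1\,n_{ij},\qquad n_{ij}=\mathrm E_z\big[\operatorname{sgn}(p_j-r_j)(z_j)\,\{e^{m_{ij}(z_j)}-1\}\big].$$
The matrix $n$ is an average of bounded matrices. By the mean value theorem,
$$\log\frac{p_j[e^{m_{ij}}]}{r_j[e^{m_{ij}}]}=\|p_j-r_j\|_1\,n_{ij}\Big\{1+O\big(|p_j[e^{m_{ij}}]-1|+|r_j[e^{m_{ij}}]-1|\big)\Big\}.$$
The same argument applies to $q_j$ and $m'$. By Lemma 4(b), $s-s^0$ is thus a bounded matrix multiplied on the right by $\operatorname{diag}(t_1,\dots,t_d)$. It follows that
$$Q(s-s^0)\le C\sum_jt_j^2.\tag{14}$$

Next,
$$s^0_{ij}=-\int_0^1\frac{r_j[f_{ij}e^{m_{ij}+\tau f_{ij}}]}{r_j[e^{m_{ij}+\tau f_{ij}}]}\,\mathrm d\tau=-r_j[f_{ij}]+O\Big(r_j[f_{ij}^2]^{1/2}\,r_j\big[m_{ij}^2+(m'_{ij})^2\big]^{1/2}\Big).$$
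Let $v_i=F(y_i,\cdot)-F(x_i,\cdot)$, a function of $x_{-i}$. Let $\mathcal L_i$ and $\Gamma_i$ be the operators associated with $r(\cdot\mid X_i=x_i)$. Then
$$\sum_{j\ne i}r_j[f_{ij}]=\mathcal L_iv_i,\qquad\sum_{j\ne i}r_j[f_{ij}^2]=\Gamma_iv_i,\qquad\sum_{j\ne i}r_j\big[m_{ij}^2+(m'_{ij})^2\big]\le2K^2.$$
By the Cauchy–Schwarz inequality,
$$Q(s^0)\le C\sum_i\{(\mathcal L_iv_i)^2+\Gamma_iv_i\}.\tag{15}$$

The function $v_i$ has order at most $k-1$, and $\operatorname{lip}(v_i)\le\kappa(F)\le2K$. Given $(X_i,Y_i)=(a,a')$, the PMF of $X_{-i}$ is proportional to $r(x_{-i}\mid X_i=a)\,p_i(a'\mid x)$. By (4), the second part of Lemma 1 applies with $\omega=p_i(a'\mid\cdot)$. Hence
$$\mathrm E\big[(\mathcal L_iv_i)^2+\Gamma_iv_i\big]\le C\,\mathrm E\min(1,v_i^2).$$
Now $v_i(X_{-i})=\ell_i(X^{i,Y})-\ell_i(X)$, and $\min(1,|t|)\le C|\phi(t)|$. So (15) gives $\mathrm EQ(s^0)\le C\mathsf G$. Since $Q(s)\le2Q(s^0)+2Q(s-s^0)$, we conclude from (12)–(14) that
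$$\mathsf W\le C(\mathsf G+\eta^2\mathsf W).\tag{16}$$

*Step 3: conclusion.* By (11) and (16), $\mathsf W\le C\mathsf A+C\eta^2\mathsf W$. All these quantities are finite. For $\eta$ below a positive threshold depending only on $k$ and $K$, we therefore have $\mathsf W\le C\mathsf A$ and $\mathsf G\le C\mathsf A$. Then (9) gives $\mathrm E_rg\le-(1-C\eta)\mathsf A$, which is nonpositive after a further reduction of the threshold. ∎

### 3.1 Proof of Proposition 1

Write $H=H_{\theta^*}$ and $H'=H_\theta$. By Jensen's inequality, (1) persists when $\gamma$ is increased. Lemma 3 proves the claim for the PL on finite spaces, with $\gamma=2/\eta_0(k,K)$. We extend it in three steps.

*General spaces.* Fix $x^0\in\mathbb X$. Telescoping twice shows that $H(x)-\sum_iH((x^0)^{i,x})$ is a bounded function of $x$, and likewise for $H'$. Thus all conditional normalizing constants are finite. We may replace each $\nu_i$ by an equivalent probability measure, since this only adds the same single-site terms to $H$ and $H'$.

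Draw $\xi_{i1},\dots,\xi_{in}$ from $\nu_i$, all independently. Evaluating $H$ and $H'$ on the resulting grid defines two members of $\mathcal M(k,K)$ on $[n]^d$. Apply Lemma 3 to them, multiply by the normalizing constant of the first, and take expectations. By symmetry among the grid points,
$$\mathrm E\big[e^{H(\xi)}\Lambda_n^{\eta_0/2}\big]\le\mathrm E\,e^{H(\xi)}=Z(\theta^*),$$
where $\xi=(\xi_{11},\dots,\xi_{d1})$ and $\Lambda_n$ is the grid PL ratio at $(1,\dots,1)$. By the strong law of large numbers, $\Lambda_n$ converges almost surely to the original PL ratio at $\xi$. Fatou's lemma gives (1) for the PL.

*Disjoint blocks.* Consider unit weights on disjoint blocks of size at most $b$. Condition on the coordinates outside the blocks, and treat each block as a single site. The order remains at most $k$. We claim that the curvature is at most $K'=8b^2k^4K$.

Order the elements of each block. By telescoping, the block Hessian at $(x,y,z)$ is $\sum_{s,t\le b}N^{st}$, where $N^{st}$ is defined as follows. For $B\ne B'$, let $i$ be the $s$th element of $B$, and $j$ the $t$th element of $B'$. Form $\tilde x$ from $x$ by taking the first $s-1$ coordinates of $B$ from $y$ and the first $t-1$ coordinates of $B'$ from $z$. Then $N^{st}_{BB'}=D_i^yD_j^zH(\tilde x)$. The entry is zero if $B=B'$ or if $i$ or $j$ does not exist.

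Fix $s$ and $t$. Independently label each block "row" with probability $\tau/2$, "column" with probability $\tau/2$, and otherwise leave it unlabelled. Make the partial replacement from $y$ in every row block of size at least $s$, and from $z$ in every column block of size at least $t$. At the resulting point, retain the entries $D_i^yD_j^zH$ for such row blocks $B$ and column blocks $B'$, and set the other entries to zero.

This matrix has norm at most $K$. Its expectation is a polynomial in $\tau\in[0,1]$ of degree at most $k$, whose coefficient of $\tau^2$ is $N^{st}/4$. Two applications of Lemma 5 give $\|N^{st}\|\le8k^4K$, which proves the claim. The same holds for $H'$. Thus (1) holds for disjoint blocks with $\gamma_1=2/\eta_0(k,K')$.

*General weights.* By scaling, assume that $\bar\beta=1$. Select each block $B$ independently with probability $\beta_B/(2b)$, and discard every selected block that meets another selected block. The blocks meeting $B$ have total weight at most $b$, so $B$ is selected and survives with probability at least $\beta_B/(4b)$. Independent thinning produces a random disjoint family $\mathcal B$ with $\Pr(B\in\mathcal B)=\beta_B/(4b)$.

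Let $\ell_B$ be the log conditional likelihood ratio of block $B$. By Jensen's inequality and the disjoint case,
$$\mathrm E_{\theta^*}\exp\Big(\frac1{4b\gamma_1}\sum_B\beta_B\ell_B\Big)\le\mathrm E_{\mathcal B}\,\mathrm E_{\theta^*}\exp\Big(\frac1{\gamma_1}\sum_{B\in\mathcal B}\ell_B\Big)\le1.$$
We may take $\gamma_0=4b\gamma_1$. ∎

### 3.2 Proof of Proposition 2

For the upper bound, we weaken the interactions by conditioning, as do Dagan et al. (2021). We choose the conditioning sets by Kadison–Singer paving.

By monotonicity, assume that $\lambda\ge1$. Let $J$ and $J'$ be the two interaction matrices. Apply Lemma 6 to $\pm J/\lambda$ and $\pm J'/\lambda$, with $\varepsilon=1/\lambda$. This partitions $[d]$ into $n\le72\lambda^2$ sets $S_1,\dots,S_n$, on each of which both principal submatrices have norm at most 1.

Given $X_{-S_t}$, both laws of $X_{S_t}$ lie in $\mathcal M(2,4)$. With $\gamma_1=\gamma_0(2,4,1)$, Hölder's inequality and Proposition 1 give
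$$\mathrm E_{\theta^*}\exp\Big(\frac1{n\gamma_1}\sum_i\ell_i\Big)\le\prod_{t=1}^n\Big\{\mathrm E_{\theta^*}\exp\Big(\frac1{\gamma_1}\sum_{i\in S_t}\ell_i\Big)\Big\}^{1/n}\le1.$$
So $C_0=72\gamma_1$ suffices.

For the lower bound, work on $\{\pm1\}^d$ and put $\Sigma=\sum_iX_i$. Let $H=-\lambda\Sigma^2/(2d)$ and $H'=H+t\Sigma$. Both have $\|J\|\le\lambda$. Under $H$, define
$$S=\sum_i\{X_i-\mathrm E[X_i\mid X_{-i}]\},\qquad I=\sum_i\mathrm E\operatorname{Var}(X_i\mid X_{-i}).$$
As $t\to0$, the left side of (1) equals
$$1+\frac{t^2}{2\gamma}\Big(\frac{\mathrm ES^2}\gamma-I\Big)+o(t^2).$$
Thus (1) requires $\gamma\ge\mathrm ES^2/I$. Since $\mathrm E[S\Sigma]=I$, the Cauchy–Schwarz inequality gives $\gamma\ge I/\mathrm E\Sigma^2$.

The central limit theorem for uniform signs shows that $\mathrm E\Sigma^2/d\to1/(1+\lambda)$ as $d\to\infty$. Also $\operatorname{Var}(X_i\mid X_{-i})=\operatorname{sech}^2\{\lambda(\Sigma-X_i)/d\}$, so $I/d\to1$. Hence $\gamma^*(\lambda)\ge1+\lambda$. ∎

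### 3.3 Proof of Proposition 3

(a) On $\{\pm1\}^k$, take $H=0$ and $H'=t\prod_ix_i$, with $t>0$ so small that $\kappa(H')\le K$. The PL ratio is $(1+\tanh(t)\prod_iX_i)^k$. The base is nonconstant and has mean one, so (1) fails if $k/\gamma>1$.

(b) Take $H=\Sigma^2/d$ and $H'=H+t\Sigma$, which define members of $\mathcal M(2,8)$. The marginal likelihood ratio at site $i$ is $1+\rho X_i$, where $\rho\downarrow0$ as $t\downarrow0$. Under $H$,
$$\mathrm E\prod_i(1+\rho X_i)^{1/\gamma}=1+\frac{\rho^2}{2\gamma}\Big(\frac{\mathrm E\Sigma^2}\gamma-d\Big)+o(\rho^2).$$
Validity therefore requires $\gamma\ge\mathrm E\Sigma^2/d=\mathrm EH$. The Kullback–Leibler divergence from the uniform law is nonnegative, so
$$\mathrm EH\ge\log\Big(2^{-d}\sum_xe^{H(x)}\Big)\ge d-d\log2.\qquad∎$$

### 3.4 Proof of Proposition 4

Given $X_{-T}$, the measure $\Pi$ is fixed. The conditional laws of $X_T$ lie in $\mathcal M(k,K)$, and they have the same conditional PDFs as the original laws on blocks $B\subseteq T$. Proposition 1 and Tonelli's theorem give $\mathrm E_{\theta^*}[U(\theta^*)\mid X_{-T}]\le1$.

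Markov's inequality now gives $\Pr_{\theta^*}\{U(\theta^*)>1/\alpha\}\le\alpha$. This is the coverage claim. If $\theta^*\in\Theta_0$, then rejection implies $U(\theta^*)>1/\alpha$, which proves the claim about the test. ∎

### 3.5 Proof of Proposition 5

We follow the argument of Barron & Cover (1991), with (1) in place of the normalization of the likelihood. Put $\Lambda(\theta)=\log\{L_\beta(\theta;X)/L_\beta(\theta^*;X)\}$.

The PDF proportional to $\{p(\cdot;\theta)p(\cdot;\theta^*)\}^{1/2}$ lies in $\mathcal M(k,K)$. Its log CL ratio against $\theta^*$ is $\Lambda(\theta)/2+\mathsf B(\theta)$. Proposition 1 applies to any pair in the class, so
$$\mathrm E_{\theta^*}\exp\big[\{\Lambda(\theta)/2+\mathsf B(\theta)\}/\gamma\big]\le1.$$
With probability at least $1-\delta$, every point of the net therefore satisfies $\Lambda/2+\mathsf B\le\gamma\log(N/\delta)$. Passing from $\theta$ to its net point changes each of $\Lambda/2$ and $\mathsf B$ by at most $\gamma/2$. On the same event,
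$$\Lambda(\theta)/2+\mathsf B(\theta)\le\gamma\log(eN/\delta)\quad\text{for all }\theta\in\Theta.$$

The net point of $\theta^*$ shows that $U(\theta)\ge(eN)^{-1}e^{-\Lambda(\theta)/\gamma}$. Hence $\theta\in C^\alpha$ implies $-\Lambda(\theta)\le\gamma\log(eN/\alpha)$. Combining the two bounds gives the result. ∎

### 3.6 Proof of Proposition 6

Conditionally on the first $n-1$ copies, Proposition 1 bounds the mean of the $n$th factor of $R_n(\theta^*)$ by one. Thus $R_n(\theta^*)$ is a nonnegative supermartingale starting at one, and Lemma 7 gives the first claim.

For the second claim, assume that $\mathrm{KL}(\theta^*,\theta)$ is finite. Jensen's inequality, a change of measure and (1) give
$$\frac{\mathrm{KL}_\beta(\theta^*,\theta)}\gamma-\mathrm{KL}(\theta^*,\theta)\le\log\mathrm E_\theta\left[\left\{\frac{L_\beta(\theta^*;X)}{L_\beta(\theta;X)}\right\}^{1/\gamma}\right]\le0.\qquad∎$$

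## Appendix

### Technical requirements

The first lemma below is elementary. The other three are quoted, and their sources follow the statements.

**Lemma 4.** *In the terminology of Section 3, let $m$ and $m'$ be bounded matrices.*

*(a) The rows and columns of $m$ have Euclidean norm at most $C$. The matrices $m+m'$ and $mm'$, and the off-diagonal part of $m$, are bounded. So is any average of uniformly bounded matrices.*

*(b) A matrix with absolute row and column sums at most $C$ is bounded. In particular, this holds for any matrix with entries $O(|m_{ij}m'_{ij}|)$.*

*(c) Suppose that $\varphi_j(0)=0$, and that $|\varphi_j'|+|\varphi_j''|\le C$ on an interval containing zero and the entries of column $j$ of $m$. Then $(\varphi_j(m_{ij}))$ is bounded.*

*Proof.* Part (a) follows from the basic properties of the spectral norm. Part (b) is Schur's test, followed by the Cauchy–Schwarz inequality and (a). For (c), write $\varphi_j(m_{ij})=\varphi_j'(0)m_{ij}+O(m_{ij}^2)$ and apply (a) and (b). ∎

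**Lemma 5 (Markov's polynomial inequality).** *If $P$ is a real matrix polynomial of degree at most $k$, then*
$$\max_{[0,1]}\|P'\|\le2k^2\max_{[0,1]}\|P\|.$$

**Lemma 6 (Simultaneous paving).** *Let $A_1,\dots,A_m$ be symmetric $d\times d$ matrices with zero diagonal and norm at most one, and let $\varepsilon\in(0,1]$. Then $[d]$ has a partition into at most $18m/\varepsilon^2$ sets such that, on each set, the principal submatrix of every $A_j$ has largest eigenvalue less than $\varepsilon$.*

**Lemma 7 (Ville's inequality).** *A nonnegative supermartingale $(R_n)$ with $R_0=1$ satisfies $\Pr(\exists n:R_n\ge1/\alpha)\le\alpha$.*

The scalar case of Lemma 5 is in Borwein & Erdélyi (1995, Sec. 5.1). The matrix case follows by applying it to $\xi^\top P\zeta$ for unit vectors $\xi$ and $\zeta$. Lemma 6 is Theorem 1 of Ravichandran & Srivastava (2021), which builds on Marcus et al. (2015). For Lemma 7, see Howard et al. (2020, Lem. 1).
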